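# Maximum norm estimates for finite element approximations of parabolic equations with large reaction terms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Raymond and Zidani bounded the solution of a parabolic Robin problem in the maximum norm, with a constant that depends on the zero order coefficients only through a lower bound. We ask whether Galerkin approximations share this property. For piecewise linear elements on quasi-uniform triangulations of a smooth domain of $\mathbb R^N$, with exact integration, they do not. In continuous time, and for implicit Euler steps $k\le h^2$, the best constant has the order $\min(\Lambda,h^{-2})^{N/4}$, where $(\Lambda-1)h^{N-2}$ bounds the mass of the positive parts of the coefficients on each element. In contrast, for piecewise constant controls and $k\ge h^2$, the discrete semilinear equation satisfies the estimate with a constant that depends on the nonlinearities only through a lower bound for their slopes. No angle condition is imposed on the mesh.

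**Keywords**

Semilinear parabolic equations, unbounded controls, Faedo–Galerkin method, maximum norm stability.

## 1 INTRODUCTION

We fix a bounded domain $\Omega\subset\mathbb R^N$, $N\ge2$, with $C^\infty$ boundary $\Gamma$, and write $Q=\Omega\times]0,T[$, $\Sigma=\Gamma\times]0,T[$. The operator $Ay=-\sum D_j(a_{ij}D_iy)$ has a symmetric positive definite matrix of class $C^\infty(\bar\Omega)$. The exponents $q>N/2+1$ and $r>N+1$ are finite. Raymond and Zidani (1996) study the problem

$$\inf\ J=\int_QF(y,u)\,dxdt+\int_\Sigma G(y,v)\,dsdt+\int_\Omega\ell(y(T))\,dx, \tag{P}$$

in which $u\in L^q(Q)$ and $v\in L^r(\Sigma)$ take values in closed, possibly unbounded, sets $K_U$ and $K_V$, and

$$\partial_ty+Ay+f(y,u)=0\ \text{ in }Q,\qquad \partial_{n_A}y+g(y,v)=0\ \text{ on }\Sigma,\qquad y(0)=y_0. \tag{1}$$

Their analysis rests on the linear equation

$$\partial_ty+Ay+ay=\phi\ \text{ in }Q,\qquad \partial_{n_A}y+by=\psi\ \text{ on }\Sigma,\qquad y(0)=y_0, \tag{2}$$

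where $a\in L^q(Q)$, $b\in L^r(\Sigma)$ and $a,b\ge C_0$. By their Proposition 1,

$$\|y\|_{L^\infty(Q)}\le C\big(\|\phi\|_{L^q(Q)}+\|\psi\|_{L^r(\Sigma)}+\|y_0\|_\infty\big), \tag{3}$$

with $C$ independent of $a$ and $b$. This is what allows them to bound the state before anything is known about the size of $f'_y$ and $g'_y$. The proof of (3) uses a comparison principle, which Galerkin approximations generally lack, and those authors truncate and regularize (1) rather than apply a Faedo–Galerkin method to it. We ask what remains of (3) for the Galerkin approximations themselves.

We may suppose $C_0\le0$. The scalar products of $L^2(\Omega)$ and $L^2(\Gamma)$ are $(\cdot,\cdot)$ and $(\cdot,\cdot)_\Gamma$, and $\|\cdot\|$ is the norm of $L^2(\Omega)$. With the measure $\nu=dx+ds$ on $\bar\Omega$, we set

$$\langle y,\chi\rangle=\int y\chi\,d\nu,\qquad B(y,\chi)=\int_\Omega\sum a_{ij}D_iyD_j\chi\,dx,\qquad L=B+2C_0\langle\cdot,\cdot\rangle .$$

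We fix $\omega\ge1$ such that $L(\chi,\chi)+\omega\|\chi\|^2\ge0$ on $H^1(\Omega)$, and we work under three hypotheses.

**(H1)** $0<h\le1$, and $\bar\Omega$ is triangulated by closed, possibly curved, simplices $K=\Phi_K(\hat K)$. Each $\Phi_K$ is a $C^2$ diffeomorphism defined on the reference simplex, with

$$|D\Phi_K|\le\kappa h,\qquad |(D\Phi_K)^{-1}|\le\kappa h^{-1},\qquad |D^2\Phi_K|\le\kappa h^2.$$

The barycentric coordinates carried by the $\Phi_K$ agree on common faces (see Bernardi (1989) for such triangulations). The space $V_h$ consists of the continuous functions that are affine in these coordinates on each $K$. We denote the vertices by $x_i$, the nodal basis by $\lambda_i$ and nodal interpolation by $I_h$.

**(H2)** For all $u,v\in\mathbb R$, the functions $y\mapsto f(y,u)-C_0y$ and $y\mapsto g(y,v)-C_0y$ are continuous and nondecreasing.

**(H3)** Either $k=0$, or $0<k\le1/(2\omega)$ and $T/k$ is an integer.

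For $k>0$, a superscript $n$ on a datum denotes its mean over $](n-1)k,nk]$. Given $y^0\in V_h$, the approximations of (2) and (1) are defined by $y^n\in V_h$ and

$$k^{-1}(y^n-y^{n-1},\chi)+B(y^n,\chi)+(a^ny^n,\chi)+(b^ny^n,\chi)_\Gamma=(\phi^n,\chi)+(\psi^n,\chi)_\Gamma, \tag{4}$$

$$k^{-1}(y^n-y^{n-1},\chi)+B(y^n,\chi)+(f(y^n,u^n),\chi)+(g(y^n,v^n),\chi)_\Gamma=0, \tag{5}$$

for all $\chi\in V_h$. Each step is a strongly monotone equation, so it has a unique solution. We put $y_h(t)=y^n$ on $](n-1)k,nk]$. For $k=0$ the difference quotient is replaced by $\partial_ty_h$, which gives the Faedo–Galerkin method.

We first prove a weighted energy estimate that covers both schemes. It yields an upper bound for the constant in the discrete form of (3) (Theorem 1). When $k\le h^2$, this bound is attained up to a constant factor on every sufficiently fine mesh, and it can be as large as $h^{-N/2}$ (Theorem 2). The loss disappears for piecewise constant controls and $k\ge h^2$, for all nonlinearities satisfying (H2) (Theorem 3). Theorem 4 shows the effect on (P).

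The constants $c,C>0$ depend only on $\Omega,A,T,q,r,C_0$ and $\kappa$. By (H1), a ball of radius $h$ meets at most $C$ elements, and for $\chi\in V_h$,

$$h^N\|\chi\|_{\infty,K}^2\asymp\int_K\chi^2dx,\qquad h^N\|\nabla\chi\|^2_{\infty,K}\asymp\int_K|\nabla\chi|^2dx,\qquad h\|\nabla\chi\|_{\infty,K}\le C\|\chi\|_{\infty,K}. \tag{6}$$

## 2 A WEIGHTED ENERGY ESTIMATE

The next result takes the place of the comparison principle. We write $S=\|\phi\|_{L^q(Q)}+\|\psi\|_{L^r(\Sigma)}$.

**Proposition 1.** *Let $k>0$ and $\Lambda\ge1$. Let $y^n\in V_h$ and $w^n\in L^1(\nu)$ satisfy $w^ny^n\ge0$ and*

$$k^{-1}(y^n-y^{n-1},\chi)+B(y^n,\chi)+C_0\langle y^n,\chi\rangle+\langle w^n,\chi\rangle-(\phi^n,\chi)-(\psi^n,\chi)_\Gamma=0 \tag{7}$$

*for $\chi\in V_h$ and $1\le n\le T/k$. Suppose that one of the following conditions holds for all $K$ and $n$:*

$$\Big(\int_K|w^n|\,d\nu\Big)^2\le\Lambda h^{N-2}\int_Kw^ny^n\,d\nu, \tag{I}$$

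$$\int_K|w^n|\,I_h|y^n|\,d\nu\le C_*\int_Kw^ny^n\,d\nu\quad\text{and}\quad h^2\le\Lambda k. \tag{II}$$

*Then, with $C$ depending also on $C_*$ in the second case,*

$$\max_n\|y^n\|_\infty\le C\min(\Lambda,h^{-2})^{N/4}\big(\|y^0\|_\infty+S\big).\qquad\square$$

We show that $(y^n)^2$ is almost a subsolution on scales larger than $\Lambda^{1/2}h$, and we integrate it against a backward heat kernel. Such weights are familiar from monotonicity formulas (Struwe, 1988). The errors are controlled by the superapproximation argument of Nitsche and Schatz (1974), and are summed over dyadic scales as in Schatz, Thomée and Wahlbin (1998). The discrete Green function, which depends on the reaction terms, is not used.

**Proof.**

**i) Global estimate.** Take $\chi=y^n$ in (7). Since $B+C_0\langle\cdot,\cdot\rangle=(B+L)/2$, the trace inequality and Young's inequality give

$$\|y^n\|^2-\|y^{n-1}\|^2\le k(\omega+\tfrac12)\|y^n\|^2+Ck\big(\|\phi^n\|^2+\|\psi^n\|^2_{L^2(\Gamma)}\big).$$

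We have $k(\omega+\frac12)\le\frac34$ and $q,r>2$. Gronwall's lemma and (6) therefore yield

$$\max_n\|y^n\|_\infty\le Ch^{-N/2}(\|y^0\|_\infty+S). \tag{8}$$

Neither (I) nor (II) has been used here.

**ii) Weights.** For $x_*\in\bar\Omega$ and $h\le d\le2$, let

$$\sigma(x)=\sigma_d(x)=d^{-N}\exp\big(-(1+|x-x_*|^2/d^2)^{1/2}\big),\qquad \sigma_K=\max_K\sigma .$$

Then $d|\nabla\sigma|+d^2|\nabla^2\sigma|\le C\sigma$ and $\sigma_K\le C\min_K\sigma$. Set $\|\chi\|_\sigma^2=\int_\Omega\sigma\chi^2dx$ and $\|\chi\|^2_{\sigma,\Gamma}=\int_\Gamma\sigma\chi^2ds$. The divergence theorem, applied to $\sigma\chi^2$ times a smooth extension of the normal, gives

$$\|\chi\|^2_{\sigma,\Gamma}\le C\|\chi\|_\sigma\big(\|\nabla\chi\|_\sigma+d^{-1}\|\chi\|_\sigma\big). \tag{9}$$

Fix $n$, and write $y=y^n$, $w=w^n$, $\delta=y^n-y^{n-1}$. We introduce two linear functionals of $\rho\in C^2(\bar\Omega)$:

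$$D^n(\rho)=\int_\Omega\rho\Big(\frac{\delta^2}{2k}+\sum a_{ij}D_iyD_jy\Big)dx+\int\rho\,wy\,d\nu,$$

$$\mathcal R^n(\rho)=\frac1{2k}\int_\Omega\rho\big((y^n)^2-(y^{n-1})^2\big)dx+D^n(\rho)+\frac12L(y^2,\rho).$$

Note that $D^n(\rho)\ge0$ if $\rho\ge0$. The local energy and the local size of the data are

$$E=E^n_d=D^n(\sigma)+d^{-2}\|y\|_\sigma^2,\qquad Z=Z^n_d=d\|\phi^n\|_\sigma+d^{1/2}\|\psi^n\|_{\sigma,\Gamma}.$$

**iii) Estimate of $\mathcal R^n$.** We claim that there is a constant $\varepsilon_0\in]0,1]$ with the following property. If $\Lambda^{1/2}h/d\le\varepsilon_0$ and $|\rho|+d|\nabla\rho|+d^2|\nabla^2\rho|\le\sigma$, then

$$|\mathcal R^n(\rho)|\le C\Big(\frac{\Lambda^{1/2}h}{d}E+ZE^{1/2}\Big). \tag{10}$$

For a Lipschitz function $\chi$, let $\operatorname{Res}(\chi)$ be the left side of (7), and put $e=\rho y-I_h(\rho y)$. Expanding $\operatorname{Res}(\rho y)$, and using that $\operatorname{Res}$ vanishes on $V_h$, we find

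$$\mathcal R^n(\rho)=\operatorname{Res}(e)+(\phi^n,\rho y)+(\psi^n,\rho y)_\Gamma .$$

Since $\|y\|^2_\sigma\le d^2E$ and, by (9), $\|y\|^2_{\sigma,\Gamma}\le CdE$, the last two terms are bounded by $CZE^{1/2}$. To estimate $\operatorname{Res}(e)$ we use the norm

$$[\chi]^2=h^{N-2}\sum_K\sigma_K^{-1}\big(\|\chi\|_{\infty,K}+h\|\nabla\chi\|_{\infty,K}\big)^2 .$$

The quantities $h^{-2}\int_\Omega\sigma^{-1}\chi^2$, $\int_\Omega\sigma^{-1}|\nabla\chi|^2$ and $h^{-1}\int_\Gamma\sigma^{-1}\chi^2$ are at most $C[\chi]^2$. Hence

$$\begin{aligned}|B(y,\chi)|+|C_0\langle y,\chi\rangle|+|(\phi^n,\chi)|+|(\psi^n,\chi)_\Gamma|&\le C(E^{1/2}+Z)[\chi],\\ k^{-1}|(\delta,\chi)|&\le Chk^{-1}\|\delta\|_\sigma[\chi].\end{aligned} \tag{11}$$

On an element $K$, let $\bar y$ be the value of $y$ at one vertex. Then

$$e=\sum_i\lambda_i\,(\rho-\rho(x_i))\,y(x_i)=\bar y\,(\rho-I_h\rho)+\sum_i\lambda_i\,(\rho-\rho(x_i))\,(y(x_i)-\bar y). \tag{12}$$

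On $K$ we have $|\rho-\rho(x_i)|+h|\nabla\rho|\le C\sigma_Kh/d$ and $|y(x_i)-\bar y|\le Ch\|\nabla y\|_{\infty,K}$. The second derivatives of $\rho\circ\Phi_K$ are bounded by $C\sigma_Kh^2/d^2$. It follows that

$$\|e\|_{\infty,K}+h\|\nabla e\|_{\infty,K}\le C\sigma_K\frac{h^2}{d}\big(\|\nabla y\|_{\infty,K}+d^{-1}\|y\|_{\infty,K}\big),$$

and (6) gives $[e]\le C(h/d)E^{1/2}$. In view of (11), the claim reduces to the two inequalities

$$|\langle w,e\rangle|\le C\frac{\Lambda^{1/2}h}{d}E,\qquad \frac hk\|\delta\|_\sigma\le C(\Lambda^{1/2}E^{1/2}+Z). \tag{13}$$

*Under (I)*, the Cauchy–Schwarz inequality gives, for every Lipschitz $\chi$,

$$|\langle w,\chi\rangle|\le\sum_K\Big(\Lambda h^{N-2}\int_Kwy\,d\nu\Big)^{1/2}\|\chi\|_{\infty,K}\le C\Lambda^{1/2}E^{1/2}[\chi].$$

With $\chi=e$ this is the first inequality in (13). Next take $\chi=I_h(\sigma\delta)$. We have $[\chi]\le Ch^{-1}\|\delta\|_\sigma$, and $|\chi-\sigma\delta|\le C(h/d)\sigma_K\|\delta\|_{\infty,K}$ on $K$. Thus $(\delta,\chi)\ge\frac12\|\delta\|^2_\sigma$ if $\varepsilon_0$ is small. The equation $\operatorname{Res}(\chi)=0$ now gives

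$$\frac1{2k}\|\delta\|_\sigma^2\le C(\Lambda^{1/2}E^{1/2}+Z)\,h^{-1}\|\delta\|_\sigma,$$

which is the second inequality.

*Under (II)*, the first expression in (12) shows that $|e|\le C\sigma_K(h/d)I_h|y|$ on $K$, so $|\langle w,e\rangle|\le C(h/d)E$. Moreover $\|\delta\|^2_\sigma\le2kE$, so $hk^{-1}\|\delta\|_\sigma\le(2\Lambda E)^{1/2}$. This proves (10) in both cases.

**iv) Local energy estimate.** By (9), $|L(y^2,\sigma)|\le Cd^{-1}\|y\|_\sigma E^{1/2}$. We apply (10) to a constant multiple of $\sigma$, decrease $\varepsilon_0$, and use Young's inequality. This gives

$$\|y^n\|^2_\sigma-\|y^{n-1}\|^2_\sigma+kE^n_d\le Ck\big(d^{-2}\|y^n\|^2_\sigma+(Z^n_d)^2\big). \tag{14}$$

Let $\varepsilon\le\varepsilon_0$ be a constant to be fixed in step vi), and put $d_0=\Lambda^{1/2}h/\varepsilon$. If $d_0>1$, then $h^{-2}\le\Lambda/\varepsilon^2$ and the proposition follows from (8). We therefore assume $d_0\le1$ and define

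$$M^2=\max_{0\le n\le T/k}\ \sup_{x\in\bar\Omega}\ d_0^{-N}\int_{\Omega\cap\{|\xi-x|<d_0\}}y^n(\xi)^2\,d\xi .$$

Until $\varepsilon$ is fixed, no constant depends on it. A partition of $\mathbb R^N$ into cubes of diameter $d_0$ shows that $\|y^n\|^2_{\sigma_d}\le CM^2$ for $d_0\le d\le2$.

Fix $1\le m\le T/k$. In the sums below, $j$ runs from $1$ to $m$ and $n=m+1-j$. Suppose that $d_0\le d\le2$ and

$$1\ge\pi_1\ge\dots\ge\pi_m\ge0,\qquad k\sum_j\pi_j\le Cd^2. \tag{15}$$

Then, with $\beta=\min\{2-(N+2)/q,\ 1-(N+1)/r\}>0$,

$$k\sum_j\pi_j(Z^n_d)^2\le Cd^{2\beta}S^2,\qquad k\sum_j\pi_jE^n_d\le C(M^2+S^2). \tag{16}$$

Indeed, Hölder's inequality in space gives

$$Z^n_d\le C\big(d^{1-N/q}\|\phi^n\|_{L^q(\Omega)}+d^{-(N-1)/r}\|\psi^n\|_{L^r(\Gamma)}\big).$$

After squaring, Hölder's inequality in $j$ contributes the factors $d^{2-4/q}$ and $d^{2-4/r}$, and the first bound follows. For the second, multiply (14) by $\pi_j$ and sum. Since $\pi_j$ is nonincreasing, summation by parts gives

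$$\sum_j\pi_j\big(\|y^{n-1}\|^2_\sigma-\|y^n\|^2_\sigma\big)\le\max_n\|y^n\|^2_\sigma\le CM^2.$$

**v) The backward weight.** Let $\mathcal L$ be the self-adjoint operator defined by the form $L$. It is $A+2C_0$ with the boundary condition $\partial_{n_A}\rho+2C_0\rho=0$. Let $\mathcal G(\tau,x,\xi)\ge0$ be the kernel of $e^{-\tau(\mathcal L+\omega)}$. It is symmetric and smooth up to the boundary for $\tau>0$. The classical Gaussian estimates (Eidel'man and Ivasišen, 1970) state that

$$|\nabla^p_x\mathcal G(\tau,x,\xi)|\le C\tau^{-(N+p)/2}e^{-c|x-\xi|^2/\tau},\qquad p=0,1,2,\quad 0<\tau\le4. \tag{17}$$

The semigroup is contractive in $L^2(\Omega)$, so (17) also gives $\|\mathcal G(\tau,\cdot,\xi)\|_{C^2(\bar\Omega)}\le C$ for $\tau\ge1$. In addition,

$$\mathcal G(\tau,x,\xi)\ge c\tau^{-N/2}\qquad\text{if }\tau\le1\text{ and }|x-\xi|\le c\sqrt\tau . \tag{18}$$

To see this, note that $e^{-\omega\tau}$ is a subsolution because $C_0\le0$. Hence $\int_\Omega\mathcal G(\tau/2,x,\xi)dx\ge e^{-\omega}$. By (17), half of this mass lies within distance $C\sqrt\tau$ of $\xi$. Therefore $\mathcal G(\tau,\xi,\xi)=\|\mathcal G(\tau/2,\cdot,\xi)\|^2\ge c\tau^{-N/2}$, and the gradient bound in (17) yields (18).

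Put $k'=k/(1-\omega k)$ and $\gamma_j(\tau)=\tau^{j-1}e^{-\tau/k'}/((j-1)!\,k'^j)$. Define

$$\rho_0=\mathcal G(d_0^2,\cdot,x_*),\qquad \rho_j=(1-\omega k)^{-j}\int_0^\infty\gamma_j(\tau)\,\mathcal G(d_0^2+\tau,\cdot,x_*)\,d\tau. \tag{19}$$

Since $I+k\mathcal L=(1-\omega k)(I+k'(\mathcal L+\omega))$, we have $\rho_j=(I+k\mathcal L)^{-j}\rho_0$. Thus $kL(\chi,\rho_j)=(\chi,\rho_{j-1}-\rho_j)$ for $\chi\in H^1(\Omega)$, and

$$2k\mathcal R^n(\rho_j)=\int_\Omega\rho_{j-1}(y^n)^2dx-\int_\Omega\rho_j(y^{n-1})^2dx+2kD^n(\rho_j).$$

We have $\rho_j\ge0$, $(1-\omega k)^{-j}\le e^{2\omega T}$ and $\int_\Omega\rho_m\le C$. Summing over $j$, we obtain

$$\int_\Omega\rho_0(y^m)^2dx\le C\|y^0\|^2_\infty+2k\sum_j\mathcal R^n(\rho_j). \tag{20}$$

**vi) Summation over the scales.** Let $d_l=2^ld_0$ for $0\le l\le l_*$, where $l_*$ is the first index with $d_{l_*}\ge1$. Split the integral in (19) as $\rho_j=\sum_l\rho_{j,l}$. For $l<l_*$ the term $\rho_{j,l}$ corresponds to $d_l^2\le d_0^2+\tau<4d_l^2$, and the last term corresponds to $d_0^2+\tau\ge d_{l_*}^2$. Set

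$$\pi_{j,l}=\int_0^{4d_l^2}\gamma_j\,d\tau\quad(l<l_*),\qquad \pi_{j,l_*}=1 .$$

The $\gamma_j$ are probability densities with $\gamma_{j+1}=\gamma_j*\gamma_1$ and $\sum_{j\ge1}\gamma_j=1/k'$. Hence $(\pi_{j,l})_j$ satisfies (15) with $d=d_l$ for $l<l_*$. It also does so for $l=l_*$, since $km\le T$. The upper bounds for $\mathcal G$ give

$$|\rho_{j,l}|+d_l|\nabla\rho_{j,l}|+d_l^2|\nabla^2\rho_{j,l}|\le C\pi_{j,l}\,\sigma_{d_l}.$$

We now use the linearity of $\mathcal R^n$, then (10), the Cauchy–Schwarz inequality and (16):

$$k\sum_j\mathcal R^n(\rho_j)\le C\sum_{l=0}^{l_*}\Big(2^{-l}\varepsilon(M^2+S^2)+d_l^\beta S(M+S)\Big)\le C\varepsilon M^2+CS(M+S).$$

By (18), the left side of (20) is at least $cd_0^{-N}$ times the integral of $(y^m)^2$ over $\Omega\cap\{|x-x_*|<cd_0\}$. Each set in the definition of $M$ is covered by at most $C$ such sets. As $m$ and $x_*$ are arbitrary,

$$M^2\le C\|y^0\|^2_\infty+C\varepsilon M^2+CS(M+S).$$

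We fix $\varepsilon$ so small that $C\varepsilon\le\frac12$ and that every element has diameter less than $d_0$. Then $M\le C(\|y^0\|_\infty+S)$, and (6) gives

$$\|y^n\|_\infty\le C(d_0/h)^{N/2}M\le C\Lambda^{N/4}(\|y^0\|_\infty+S).$$

Together with (8), this proves the proposition. $\square$

## 3 MAXIMUM NORM OF THE DISCRETE STATES

### 3.1 Linear equation

We measure the coefficients by

$$\Lambda_h(a,b)=1+h^{2-N}\operatorname*{ess\,sup}_{0<t<T}\ \max_K\Big(\int_Ka^+(x,t)\,dx+\int_{K\cap\Gamma}b^+(s,t)\,ds\Big)\in[1,\infty].$$

For bounded coefficients, $\Lambda_h(a,b)\le C(1+h^2\|a\|_\infty+h\|b\|_\infty)$.

**Theorem 1.** *Assume (H1) and (H3). Let $a\in L^q(Q)$ and $b\in L^r(\Sigma)$ satisfy $a,b\ge C_0$. Then the solution of (4) satisfies*

$$\|y_h\|_{L^\infty(Q)}\le C\min\big(\Lambda_h(a,b),h^{-2}\big)^{N/4}\big(\|\phi\|_{L^q(Q)}+\|\psi\|_{L^r(\Sigma)}+\|y^0\|_\infty\big).\qquad\square$$

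In particular, (3) holds uniformly for measurable, time dependent coefficients of sizes $a=O(h^{-2})$ and $b=O(h^{-1})$.

For a fixed operator with smooth coefficients, maximum norm stability is due to Schatz, Thomée and Wahlbin (1998); see also Kashiwabara and Kemmochi (2018). Meidner and Vexler (2018) allow a bounded measurable coefficient $a$, for the Dirichlet problem with $N\le3$. The maximum norm bound given by their Lemmas 4.3 and 4.4 contains the factor $1+\|a\|_\infty$ and a logarithm.

**Proof.** If $\Lambda_h(a,b)=\infty$ we use (8) in place of Proposition 1 below. Let $k>0$, and let $c^n$ equal $a^n-C_0$ in $\Omega$ and $b^n-C_0$ on $\Gamma$. Then (4) is (7) with $w^n=c^ny^n$. We have $c^n\ge0$ and $\int_Kc^nd\nu\le C\Lambda_h(a,b)h^{N-2}$. By the Cauchy–Schwarz inequality, (I) holds with $\Lambda=C\Lambda_h(a,b)$, and Proposition 1 applies.

For $k=0$ and fixed $h$, the equation is a linear differential system with integrable coefficients. Its solution is the uniform limit of the solutions of (4) as $k\to0$, and the bound does not depend on $k$. $\square$

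We next show that the dependence on the coefficients cannot be removed. Put $\theta=\min(1,h^2/k)$, with $\theta=1$ if $k=0$.

**Theorem 2.** *Assume (H1), (H3) and $2h^2\le T$, and let $b=\phi=\psi=0$. For every $\Lambda\ge1$ there exist a smooth time independent $a\ge0$ with $\Lambda_h(a,0)\le\Lambda$, and $y^0\in V_h$ with $0\le y^0\le1$, such that the solution of (4) satisfies*

$$\|y_h\|_{L^\infty(Q)}\ge c\,\theta\min(\Lambda,h^{-2})^{N/4}.$$

*If $\Lambda\ge Ch^{-2}$, one can take $y^0\equiv1$.* $\square$

The solution of (2) with these data stays between $0$ and $1$. For $k\le h^2$, Theorems 1 and 2 determine the best constant up to a bounded factor. Without a restriction on $a$, nothing better than the energy bound (8) is then true.

Large reaction coefficients are known to destroy the discrete maximum principle; see Brandts, Korotov and Křížek (2008). Theorem 2 shows that they also destroy stability, on every mesh, including acute ones. The coefficient we construct depends on the mesh. It forces $y_h$ to be nearly proportional to a function that carries a fixed part of its $L^2$ norm at a single vertex.

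**Proof.**

**i) A tree.** Fix a vertex $x_0$ and an integer $R\ge1$. Let $\mathcal N$ index the vertices that can be reached from $x_0$ along at most $R$ edges, and let $n_0=\#\mathcal N$. Any vertex $x_i$ is joined to $x_0$ by a path in $\bar\Omega$ of length at most $C|x_i-x_0|$, and this path meets at most $C(1+|x_i-x_0|/h)$ elements. Therefore

$$n_0\ge c\min(R,h^{-1})^N, \tag{21}$$

and $\mathcal N$ contains all vertices if $R\ge C/h$.

For $i\in\mathcal N\setminus\{0\}$, choose a neighbour $p(i)$ that is one edge closer to $x_0$. This defines a rooted tree of depth at most $R$. Let $\mathcal N_j$ consist of $j$ and its descendants, and let $n_j=\#\mathcal N_j$. Set

$$W_0=n_0^{1/2},\qquad W_i=(1+n_i/R)^{1/2}\quad(i\ne0).$$

Then $1\le W_i\le W_{p(i)}$. For $j\ne0$, the sum $\sum_{i\in\mathcal N_j}n_i$ counts each vertex of $\mathcal N_j$ at most $R$ times. Consequently

$$\sum_{i\in\mathcal N_j}W_i^2\le2n_j\le2RW_j^2\quad(j\neq0),\qquad\sum_{i\in\mathcal N}W_i^2\le3n_0,\qquad\sum_{i\in\mathcal N}W_i\le2n_0. \tag{22}$$

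We use the path argument for Poincaré inequalities on graphs (Diaconis and Stroock, 1991). For real numbers $(X_i)$, the square $(X_i-X_0)^2$ is at most $R$ times the sum of the squared increments along the path from $i$ to $0$. Multiplying by $W_i^2$, summing and using (22), we get

$$\sum_{i\in\mathcal N}W_i^2(X_i-X_0)^2\le2R^2\sum_{j\in\mathcal N\setminus\{0\}}W_j^2(X_j-X_{p(j)})^2. \tag{23}$$

**ii) A peaked function.** Split $\mathcal N$ according to the parity of the depth. Let $\mathcal N^+$ be a class with at least $n_0/2$ elements, and let $\mathcal N^-$ be the other. For $0<\eta\le1$ put

$$z=\sum_{i\in\mathcal N^+}W_i\lambda_i-\eta\sum_{i\in\mathcal N^-}W_i\lambda_i,\qquad y^0=\sum_{i\in\mathcal N}\lambda_i .$$

By (22),

$$(y^0,z)\ge\sum_{i\in\mathcal N^+}\int_\Omega\lambda_i^2\,dx-\eta\sum_{i\in\mathcal N^-}W_i\int_\Omega\lambda_i\,dx\ge(c-C\eta)n_0h^N.$$

We fix the constant $\eta$ so that $C\eta\le c/2$. By (6) and (22), $\|z\|^2\le Cn_0h^N$ and $\|y^0\|^2\asymp n_0h^N$. Hence $\hat z=z/\|z\|$ satisfies

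$$(y^0,\hat z)\ge c\|y^0\|,\qquad|\hat z(x_0)|\ge ch^{-N/2}. \tag{24}$$

**iii) The coefficient.** Write $z_i=z(x_i)$. For $j\in\mathcal N\setminus\{0\}$ the values $z_j$ and $z_{p(j)}$ have opposite signs, so $z$ vanishes at a point $\xi_j$ of the edge joining these two vertices. Let $\mu$ be the sum of the unit Dirac masses at the points $\xi_j$ and at the vertices $x_i$ with $i\notin\mathcal N$. Then $\int z^2d\mu=0$.

For $\chi\in V_h$ and $i\in\mathcal N$, put $X_i=\chi(x_i)/z_i$. We have

$$|\chi(\xi_j)|=\frac{|z_j||z_{p(j)}|}{|z_j|+|z_{p(j)}|}\,|X_j-X_{p(j)}|\ge\frac\eta2W_j|X_j-X_{p(j)}|.$$

With (6) and (23), this gives

$$\|\chi-X_0z\|^2\le Ch^N\Big(\sum_{i\in\mathcal N}W_i^2(X_i-X_0)^2+\sum_{i\notin\mathcal N}\chi(x_i)^2\Big)\le C_1R^2h^N\int\chi^2d\mu. \tag{25}$$

For a large constant $\gamma$, let $\mathcal A$ be the operator on $V_h$, symmetric for $(\cdot,\cdot)$, such that

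$$(\mathcal A\chi,\chi)=B(\chi,\chi)+C_1\gamma R^2h^{N-2}\int\chi^2d\mu .$$

By (25) and (6),

$$(\mathcal A\chi,\chi)\ge\gamma h^{-2}\operatorname{dist}_{L^2}(\chi,\mathbb Rz)^2,\qquad(\mathcal A\hat z,\hat z)\le C_2h^{-2}.$$

The two smallest eigenvalues of $\mathcal A$ therefore satisfy $0\le\alpha_1\le C_2h^{-2}$ and $\alpha_2\ge\gamma h^{-2}$. A normalized first eigenvector $e_1$, with a suitable sign, satisfies $\|e_1-\hat z\|^2\le2C_2/\gamma$. By (6), the inequalities (24) hold for $e_1$, with $c/2$ in place of $c$, as soon as $\gamma$ exceeds a constant.

**iv) The solution.** If $k=0$, put $t_*=h^2$ and $\zeta(\alpha)=e^{-t_*\alpha}$. If $k>0$, put $m=\lceil h^2/k\rceil$, $t_*=mk$ and $\zeta(\alpha)=(1+k\alpha)^{-m}$. We have $h^2\le t_*\le2h^2$ when $k\le h^2$, and $t_*=k$ otherwise. In all cases $t_*\le T$, the function $\zeta$ is positive and decreasing, and

$$\zeta(\alpha_1)\ge c\theta,\qquad\zeta(\alpha_2)\le(1+t_*\alpha_2)^{-1}\le\theta/\gamma .$$

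The scheme associated with $\mathcal A$ has the value $\zeta(\mathcal A)y^0$ at time $t_*$. Separating the first eigenvector and applying (6) to the remainder, we obtain

$$\begin{aligned}|(\zeta(\mathcal A)y^0)(x_0)|&\ge\zeta(\alpha_1)\,|(y^0,e_1)|\,|e_1(x_0)|-Ch^{-N/2}\zeta(\alpha_2)\|y^0\|\\&\ge\theta\,(c-C/\gamma)\,h^{-N/2}\|y^0\| .\end{aligned}$$

We fix $\gamma$ so large that the right side is at least $c\theta n_0^{1/2}$.

Now replace each Dirac mass in $C_1\gamma R^2h^{N-2}\mu$ by a nonnegative function in $C_c^\infty(\Omega)$ with the same mass, supported close to the same point. Call the sum $a$. As the supports shrink, the matrix of $B+(a\,\cdot,\cdot)$ on $V_h$ converges to that of the form of $\mathcal A$. For sufficiently small supports, (21) thus gives

$$|y_h(x_0,t_*)|\ge c\,\theta\min(R,h^{-1})^{N/2}. \tag{26}$$

Each element meets at most $C$ of the supports, so $\Lambda_h(a,0)\le C_3R^2$. If $\Lambda\ge C_3$, we take $R=\lfloor(\Lambda/C_3)^{1/2}\rfloor$. When $\Lambda\ge Ch^{-2}$, this choice puts all vertices in $\mathcal N$, so $y^0\equiv1$. If $\Lambda<C_3$, the choice $a=0$, $y^0\equiv1$ suffices. $\square$

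### 3.2 State equation

We call a function on $Q$ or on $\Sigma$ *piecewise constant* if, on each time step, it is constant on each element or on each boundary face, respectively.

**Theorem 3.** *Assume (H1)–(H3) with $k>0$, and let $u$ and $v$ be piecewise constant. Then the solution of (5) satisfies*

$$\|y_h\|_{L^\infty(Q)}\le C\Big(1+\frac{h^2}{k}\Big)^{N/4}\big(\|f(0,u)\|_{L^q(Q)}+\|g(0,v)\|_{L^r(\Sigma)}+\|y^0\|_\infty\big),$$

*where $C$ depends on $f$ and $g$ only through $C_0$. The same bound, with $\phi$ and $\psi$ in place of $f(0,u)$ and $g(0,v)$, holds for (4) when $a,b\ge C_0$ are piecewise constant, with $C$ independent of $a$ and $b$.* $\square$

For $k\ge h^2$ this restores (3). If moreover $f(0,\cdot)$ and $g(0,\cdot)$ grow at most linearly, it gives the discrete counterpart of the state estimate in Theorem 1 of Raymond and Zidani (1996).

Uniform bounds for discrete semilinear states, without growth conditions in $y$, were proved for the Dirichlet problem by Neitzel and Vexler (2012) for $N=2$ and by Meidner and Vexler (2018) for $N\le3$. They are deduced from error estimates, so the bound or the admissible range of $h$ depends on the nonlinearity. Discrete maximum principles (Faragó, Karátson and Korotov, 2010) also involve a lower bound on $k/h^2$, but they require angle conditions and a mesh that is fine relative to the reaction terms. Theorem 3 requires neither.

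**Proof.**

**i)** Let $\Delta$ be a simplex of dimension $p$, let $y$ be affine on $\Delta$, and let $Y$ be the affine function equal to $|y|$ at the vertices. We show that, for every nondecreasing $\varphi:\mathbb R\to\mathbb R$ with $\varphi(0)=0$,

$$\int_\Delta|\varphi(y)|\,Y\le2^{p+2}\int_\Delta\varphi(y)\,y. \tag{27}$$

For $\tau>0$ the set $\Delta_\tau=\{\varphi(y)>\tau\}$ is convex, and $y>0$ on it. If it is not empty, it contains a vertex $P$ at which $y$ is maximal. The affine function $Y+y$ equals $2y^+$ at the vertices, so $Y\le2y(P)$ on $\Delta_\tau$. The set $(P+\Delta_\tau)/2$ lies in $\Delta_\tau$ and has measure $2^{-p}|\Delta_\tau|$, and on it $y\ge y(P)/2$. Hence

$$\int_{\Delta_\tau}Y\le2y(P)|\Delta_\tau|\le2^{p+2}\int_{\Delta_\tau}y .$$

Integrating in $\tau$ gives (27) with $\varphi^+$ in place of $\varphi$. The negative part is treated by replacing $y$ with $-y$ and $\varphi(t)$ with $-\varphi(-t)$.

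**ii)** Equation (5) is (7) with $\phi=-f(0,u)$, $\psi=-g(0,v)$ and

$$w^n=\begin{cases}f(y^n,u^n)-f(0,u^n)-C_0y^n&\text{in }\Omega,\\ g(y^n,v^n)-g(0,v^n)-C_0y^n&\text{on }\Gamma .\end{cases}$$

The controls are piecewise constant. By (H2), on each element and on each boundary face we thus have $w^n=\varphi(y^n)$ for some $\varphi$ as in step i). We apply (27) on $\hat K$ and on its faces. The Jacobians of $\Phi_K$ and of its restrictions to faces are comparable to $h^N$ and $h^{N-1}$. So (II) holds with $C_*=C_*(N,\kappa)$ and $\Lambda=1+h^2/k$, and Proposition 1 gives the result. For (4) we take $\varphi(y)=(a^n-C_0)y$ on elements and $\varphi(y)=(b^n-C_0)y$ on boundary faces. $\square$

### 3.3 Control problem

A common way to approximate (P) is to discretize the state equation while leaving the control undiscretized in space (Hinze, 2005). For unbounded control sets, Theorems 2 and 3 show that this can behave much worse than the use of piecewise constant controls. Consider the data

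$$f(y,u)=|u|y,\quad g=F=G=0,\quad\ell(y)=-\big((|y|-1)^+\big)^3,\quad y_0=y^0=1,\quad K_U=K_V=\mathbb R .$$

They satisfy the assumptions (A1)–(A3) of Raymond and Zidani (1996). By the comparison principle, every state of (1) lies between $0$ and $1$. The infimum of (P) is therefore $0$, so their assumption (A4) holds too. Let $J_h=\int_\Omega\ell(y_h(T))dx$, where $y_h$ solves (5).

**Theorem 4.** *Assume (H1) and (H3), and take the data above.*

*a) If $0\le k\le2h^2$ and $h$ is small enough, then $\inf J_h\le-ch^{-N/2}$, the infimum being taken over $u\in L^\infty(Q)$.*

*b) If $k\ge h^2$, then $-C\le J_h\le0$ for every piecewise constant control.* $\square$

**Proof.** a) Take $a$ and $t_*$ from the proof of Theorem 2, with $R\ge C/h$ so that $y^0\equiv1$. Let $u=0$ for $t\le T-t_*$ and $u=a$ afterwards. Since $B(1,\chi)=0$, we have $y_h\equiv1$ up to time $T-t_*$, which is a grid point if $k>0$. As $\theta\ge\frac12$, (26) gives $\|y_h(T)\|_\infty\ge ch^{-N/2}$.

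Let $x_i$ be a vertex at which this norm is attained. On the set $\{\lambda_i\ge\frac34\}$, whose measure is at least $ch^N$, we have $|y_h(T)|\ge\frac12\|y_h(T)\|_\infty$. Since $\ell\le0$, it follows that $J_h\le-ch^Nh^{-3N/2}$ for small $h$.

b) Here $f(0,u)=g(0,v)=0$, so Theorem 3 gives $\|y_h\|_{L^\infty(Q)}\le C$. $\square$

Both statements apply when $h^2\le k\le2h^2$. In that range the same scheme for the state gives infima that tend to $-\infty$ or remain bounded, according to the space of controls.

Two questions are not settled here. We do not know whether the factor $(1+h^2/k)^{N/4}$ in Theorem 3 is needed when $k\ll h^2$. For $k\gg h^2$, the bounds of Theorems 1 and 2 differ by the factor $h^2/k$.
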